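# Matroid Bandit Optimization with Contaminated Rounds: Near-Optimal Rates for Every Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

If an adversary can alter an $\epsilon$ fraction of each arm's feedback, a matroid bandit of rank $K$ can lose order $K\epsilon$ per round. We ask what is lost when the arms are independent and contamination strikes an $\epsilon$ fraction of the *rounds*. For Gaussian feedback, we determine the minimax regret for every matroid on $N$ arms and every horizon $T\ge \mathrm{poly}(N/\epsilon)$, up to a factor $\mathrm{polylog}(N/\epsilon)$ that does not depend on $T$. The answer is an explicit function of the matroid's rank function, and it separates three usual forms of contamination. With $K$ blocks of $K$ arms, the loss per round is $\epsilon(\sqrt K+K/\log T)$ under Huber contamination, $\epsilon(\sqrt K+K/\sqrt{\log T})$ under replacement, and $\epsilon(\sqrt K+K/\sqrt{\log\log T})$ under a running budget. At polynomial horizons, one polynomial-time algorithm is near-optimal in all three models.

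*Keywords:* Multi-Armed Bandits, Matroids, Robustness, High-Dimensional Estimation, List Decoding.

## 1. Introduction

Many selection problems ask for a maximum-weight basis of a matroid, which the greedy algorithm finds once the weights are known. In *matroid bandit optimization* [2], the weights are unknown means. The learner repeatedly plays a basis, made of $K$ of the $N$ arms, and sees a noisy weight for each arm played. A standard example is learning a spanning tree from measured link delays.

Tao, Cheng, Dressler, Cai and Yu [1] let an adversary alter an $\epsilon$ fraction of each arm's feedback. Up to logarithms and lower-order terms, they obtain regret $\sqrt{(N-K)KT}+K\epsilon T$, with a matching lower bound on a partition matroid. The linear term of that lower bound is a sum over $K$ blocks, each contaminated separately. When $K\gg1/\epsilon$, nearly every round can then contain an altered entry. A failed or hijacked reporting channel behaves differently: it can ruin a whole report, but it does so in few rounds. Is the factor $K$ still necessary?

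With perfectly correlated arms it is (Remark 3). With independent arms one expects $\sqrt K$, because a Gaussian mean can be estimated robustly to Euclidean error about $\epsilon$ in any dimension. However, the learner sees one basis at a time, and the adversary can tell a different lie about each of exponentially many bases. We show that $\sqrt K$ is attainable in the limit, and we determine the price at every horizon beyond a polynomial threshold.

**Prior Arts.** Uncontaminated matroid bandits are studied in [2, 3], contaminated multi-armed bandits in [4, 5], and combinatorial bandits with a total corruption budget in [6]. Chen and Rakhlin [7] bound the complexity of general Huber-contaminated decision problems by a variational coefficient, which must then be evaluated for each problem. We know of no earlier bound that improves the term $K\epsilon T$ by using the fact that most rounds are clean.

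In estimation, dimension-free robust error is achievable efficiently [8], also with missing coordinates [9]. Entrywise and samplewise corruption are compared in [10], and contamination models are separated for mean testing in [11]. The closest phenomenon in bandits is the amplification of misspecification in linear models, which takes exponentially many queries to avoid [12, 13]. We credit individual techniques where they are used.

**Our Contributions.** Let $r$ be the rank function, and let $D\le K$ be the largest value of $|A\setminus A'|$ over bases $A,A'$. For $L\ge1$ define
$$\Gamma_L:=\min\Big\{\frac{r(S)}{\sqrt L}+\sqrt{|U|}\ :\ E=S\sqcup U\sqcup I,\ I\text{ independent}\Big\},\tag{1}$$
where $E$ is the set of arms.

- For every matroid and every $T\ge\mathrm{poly}(N/\epsilon)$, we determine the minimax regret up to a factor $O(\log^{5/2}(N/\epsilon))$ (Theorem 5):

| Contamination of rounds | Minimax regret divided by $\epsilon T$ |
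|---|---|
| Huber | $\sqrt D+\Gamma_{\log T}/\sqrt{\log T}$ |
| Replacement | $\sqrt D+\Gamma_{\log T}$ |
| Budget | $\sqrt D+\Gamma_{\log\log T}$ |

- We give a polynomial-time algorithm that attains these rates, up to logarithms, when $T$ is a sufficiently large polynomial in $N/\epsilon$ (Theorem 1).
- In the first two models, for independent sub-Gaussian arms and all $T$, we keep the term $\sqrt{(N-K)KT}$ of [1] and reduce the coefficient of $\epsilon T$ to at most $\min\{K,\sqrt{N-K}\}$, up to logarithms (Theorem 2).
- We obtain the faster Huber rate with an adaptive algorithm that combines short lists of candidate means for individual bases into a short list for the whole matroid (Theorem 3).

## 2. Preliminaries

### 2.1. Combinatorial Optimization over a Matroid

Let $\mathcal M=(E,\mathcal I)$ be a loopless matroid with $|E|=N$, rank $K$, bases $\mathcal B$ and closure operator $\mathrm{cl}$. We assume $D\ge1$, so that $\Gamma_L>0$. For $v\in\mathbb R^E$, we write $v_X$ for its restriction to $X$ and $v(X)=\sum_{a\in X}v_a$. The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive universal constants that may change between occurrences. From (1),
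$$\Gamma_{L'}\le\Gamma_L\le\sqrt{L'/L}\;\Gamma_{L'}\qquad(L\le L').\tag{2}$$

**Lemma 1.** There is a set $E^\circ$ with $r(E^\circ)\le D$ whose complement consists of an independent set and at most $D$ further arms. In particular, $\Gamma_L\le D/\sqrt L+\sqrt D$.

*Proof.* The largest union of two independent sets has size $K+D$. By Lemma 10, $K+D=2r(E^\circ)+|E\setminus E^\circ|$ for some $E^\circ$. Since $K\le r(E^\circ)+r(E\setminus E^\circ)$, we get $D\ge r(E^\circ)+\big(|E\setminus E^\circ|-r(E\setminus E^\circ)\big)$. □

The next lemma is a case of the Kiefer–Wolfowitz argument [19].

**Lemma 2.** Let $\emptyset\ne\mathcal A\subseteq\mathcal B$ and $X\subseteq\bigcup\mathcal A$. Some distribution on at most $|X|+1$ members of $\mathcal A$ has inclusion probabilities $z_a$ with $\sum_{a\in A\cap X}1/z_a\le|X|$ for all $A\in\mathcal A$.

*Proof.* Maximize $\sum_{a\in X}\log z_a$ over the convex hull of the vectors $\mathbf 1_{A\cap X}$. At the maximizer, the derivative towards each of these vectors is nonpositive, which is the stated inequality. Carathéodory's theorem bounds the support. □

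### 2.2. Matroid Bandit Optimization

Write $P_u$ for the Gaussian law with mean $u$ and identity covariance, and $\phi_u$ for its density. The unknown mean is $\mu\in[0,1]^E$. Unless stated otherwise, the reward vectors $x(t)\sim P_\mu$ are i.i.d.

In round $t$ the learner plays $A(t)\in\mathcal B$ and receives a report $y(t)\in\mathbb R^{A(t)}$. With $A^\star$ an optimal basis, the regret is
$$\mathcal R_T:=\mathbb E\sum_{t=1}^T\big(\mu(A^\star)-\mu(A(t))\big).$$

### 2.3. Contamination Models

The adversary knows $\mu$ and chooses $y(t)$ after seeing all earlier rounds, $A(t)$ and $x(t)$. Round $t$ is **bad** if $y(t)\ne x_{A(t)}(t)$. We consider three constraints.

1. **Huber.** A round can be bad only if a coin of bias $\epsilon$ lands heads. The coin is independent of the past, of $A(t)$ and of $x(t)$.
2. **Replacement.** Given the past and $A(t)$, the round is bad with probability at most $\epsilon$. Whether it is bad may depend on $x(t)$.
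3. **Budget.** For every arm $a$ and every $n$, at most $\epsilon n+b$ of the first $n$ rounds in which $a$ is played are bad, where $b=\log(100N)$.

Every Huber adversary is a replacement adversary. The budget model is a round-level form of the per-arm constraint in [1]. The allowance $b$ ensures that a replacement adversary of rate $\epsilon/2$ respects the budget with probability at least $0.99$ (Lemma 12). Our lower bound uses this allowance, while our upper bounds also hold without it.

We denote the minimax regrets by $\mathcal R_T^{\rm Hub}$, $\mathcal R_T^{\rm Rep}$ and $\mathcal R_T^{\rm Bud}$. The learner knows $\mathcal M$, $T$, $\epsilon$ and the model. Throughout, $0<\epsilon\le\epsilon_0$ for a small universal constant $\epsilon_0\le1/10$, and
$$\kappa:=\log(N/\epsilon),\qquad\bar\epsilon:=\epsilon\sqrt{\log(1/\epsilon)}.$$

## 3. Robust Matroid Bandit Optimization with Contaminated Rounds

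Each algorithm stops after $T$ rounds. If one of its steps has no solution, it plays an arbitrary basis from then on.

### 3.1. Layered Exploration: PEEL

Define the *layers* $G_1,G_2,\dots$ by taking $G_j$ to be a maximal independent subset of $E\setminus(G_1\cup\dots\cup G_{j-1})$. There are at most $N$ nonempty layers, and they partition $E$.

> **Algorithm 1: PEEL$(m)$**
>
> 1. List the nonempty layers as $J_1,J_2,\dots$, with $J_1=G_1$. If $m\ge2$, append all nonempty independent sets of size at most $m$.
> 2. Put $n=\lceil CmN\kappa/\epsilon^2\rceil$. Let $n_i=2^in$ in the budget model with $m\ge2$, and $n_i=n$ otherwise.
> 3. For each $i$ in order, extend $J_i$ to a basis using arms of $G_1$, and play it $n_i$ times. Compute an estimate $\hat\mu^i$ of $\mu_{J_i}$ by Lemma 13.
> 4. Find $\hat\mu$ with $\|\hat\mu_{J_i}-\hat\mu^i\|\le C\bar\epsilon$ for all $i$. Play its greedy basis in all remaining rounds.

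For $m=1$, step 4 just concatenates the estimates, so PEEL$(1)$ runs in polynomial time.

**Lemma 3.** Suppose that $\|v_J\|\le1$ whenever $J$ is a layer or an independent set of size at most $m$. Then every $X\in\mathcal I$ with $|X|\le D$ satisfies
$$\|v_X\|_1\le2\sqrt D+C\sqrt{\log N}\,\Gamma_m.$$

*Proof.* Let $(S,U,I)$ attain $\Gamma:=\Gamma_m$. Put $k_j=|G_j|$ and $d_j=|X\cap G_j|$. The number $k_j$ is the rank of $\bigcup_{i\ge j}G_i$, so it is nonincreasing in $j$ and $\sum_{i\ge j}d_i\le k_j$. Each layer has at most $r(S)$ arms in $S$, and $k_1=K\ge|I|$. Hence, for every $q\ge1$,
$$\sum_{j=2}^qk_j\le q\,r(S)+|U|.$$
Applying this with $q+1$ gives $k_{q+1}\le2r(S)+|U|/q$.

Take $q=\lceil\Gamma/\sqrt m\rceil$. The first layer contributes at most $\sqrt D$ to $\|v_X\|_1$. If $q\ge2$, then $q\le2\Gamma/\sqrt m$ and
$$\sum_{j=2}^q(j-1)d_j\le\sum_{j=2}^qk_j\le3\Gamma^2.$$
By Cauchy–Schwarz, layers $2,\dots,q$ contribute at most $\sum_{j=2}^q\sqrt{d_j}\le\sqrt{3(1+\log N)}\,\Gamma$.

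At most $k_{q+1}$ arms of $X$ remain. Split them into sets of size $m$ and one smaller set. They contribute at most $k_{q+1}/\sqrt m+\sqrt D\le3\Gamma+\sqrt D$. □

**Theorem 1 (Regret Upper Bound for PEEL).** For every integer $m\ge1$, PEEL$(m)$ satisfies
$$\mathcal R_T\le C\bar\epsilon\sqrt{\log N}\,(\sqrt D+\Gamma_m)\,T+T_m.$$
Here $T_m=\exp((N/\epsilon)^{C_1m})$ in the budget model with $m\ge2$, and $T_m=(N/\epsilon)^{C_1m}$ in all other cases, for a universal $C_1\ge1$.

*Proof of Theorem 1.* There are at most $2N^m$ batches. Put $\delta=\epsilon/(4N^{m+1})$, so that $\epsilon n\ge Nb+\log(1/\delta)$. We claim that batch $i$ has at most $3\epsilon n_i$ bad rounds, except with probability $\delta$.

- In the replacement model, this follows from Lemma 12.
- In the budget model with $m=1$, batch $i$ consists of the first $n$ rounds in which any fixed arm of $G_i$ is played. The budget of that arm gives the claim.
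- In the budget model with $m\ge2$, summing the budgets of all arms shows that at most $\epsilon t+Nb$ of the first $t$ rounds are bad. Batch $i$ ends by time $2n_i$.

By Lemma 13, with probability at least $1-\epsilon/N$, the vector $\mu$ is feasible in step 4. Then $\|(\hat\mu-\mu)_{J_i}\|\le C\bar\epsilon$ for all $i$. The selected basis $\hat A$ loses at most
$$\|(\hat\mu-\mu)_{A^\star\setminus\hat A}\|_1+\|(\hat\mu-\mu)_{\hat A\setminus A^\star}\|_1$$
per round, and Lemma 3 bounds both terms. Failure costs at most $\epsilon T$ in expectation, and exploration costs at most $K\sum_in_i\le T_m$. □

### 3.2. Phased Elimination: ELIM

PEEL has a polynomial start-up cost. For shorter horizons we use phased elimination with an experimental design, in the manner of [13]. The design must control variance and contamination bias together.

**Lemma 4.** Let $A_0\in\mathcal A\subseteq\mathcal B$. There are at most $2N$ bases $B_i\in\mathcal A$, probabilities $p_i$, and vectors $w_i^A$ supported on $B_i$ such that, for every $A\in\mathcal A$,
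$$\sum_ip_iw_i^A=\mathbf 1_A-\mathbf 1_{A_0},\qquad\sum_ip_i\|w_i^A\|\le\beta:=2\sqrt D+\Gamma_1,\qquad\sum_ip_i\|w_i^A\|^2\le6(N-K).$$

*Proof.* Let $(S,U,I)$ attain $\Gamma_1$. Split $(\bigcup\mathcal A)\setminus A_0$ into its part $X_1$ in $S$ and the rest $X_2$. Since $|I\setminus A_0|\le D$, we have $|X_2|\le|U|+D$.

Mix three distributions with equal weights, keeping repeated bases as separate entries. The first is the point mass at $A_0$, with vector $-3\cdot\mathbf 1_{A_0\setminus A}$. The other two come from Lemma 2 for $X_1$ and $X_2$, with vectors equal to $3/z_a$ on $A\cap X_j\cap B_i$ and zero elsewhere. The first identity follows.

The point mass contributes at most $\sqrt D$ to the second sum and $3D$ to the third. The design for $X_j$ contributes at most $\min\{|A\cap X_j|,\sqrt{|X_j|}\}$ to the second and $3|X_j|$ to the third. Now use $|A\cap X_1|\le r(S)$, $D\le N-K$ and $|X_1|+|X_2|\le N-K$. □

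Put $\iota=\log(NT/\epsilon)$ and $h=\sqrt{2\log(1/\epsilon)}$. Let $\mathrm{TM}_d$ be the mean of a sample after its $d$ largest and $d$ smallest values are deleted.

> **Algorithm 2: ELIM**
>
> Start with $\mathcal A=\mathcal B$. For $n=2^j\lceil50N\iota\rceil$, $j=1,2,\dots$:
>
> 1. Choose $A_0\in\mathcal A$ and apply Lemma 4. Play each $B_i$ for $n_i=\lceil n(p_i+1/N)\rceil$ rounds.
> 2. With $d_i=\lceil2\epsilon n_i+3\iota\rceil$, set $\hat g(A)=\sum_ip_i\,\mathrm{TM}_{d_i}\big(\langle w_i^A,y(t)\rangle:t\text{ in batch }i\big)$.
> 3. Delete every $A$ with $\hat g(A)<\max_{\mathcal A}\hat g-2\eta_n$, where $\eta_n=C\big(\sqrt{(N-K)K\iota/n}+\beta h(\epsilon+N\iota/n)\big)$.

**Theorem 2 (Regret Upper Bound for All Horizons).** Assume only that the i.i.d. rewards satisfy $\mathbb Ee^{\langle w,x(t)-\mu\rangle}\le e^{\|w\|^2/2}$ for all $w$. In the replacement model, ELIM satisfies
$$\mathcal R_T\le C\Big(\sqrt{(N-K)KT\iota}+\bar\epsilon\,(\sqrt D+\Gamma_1)\,T+NK\iota^{5/2}\Big).$$

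*Proof of Theorem 2.* We have $n_i\ge100\iota$, so $d_i\le n_i/4$. By Lemma 12, batch $i$ has at most $d_i$ bad rounds except with probability $e^{-3\iota}$.

Suppose that samples $\zeta,\zeta'$ of size $n_i$ differ in at most $d_i$ places. Their order statistics satisfy $\zeta'_{(k)}\le\zeta_{(k+d_i)}$, so
$$(n_i-2d_i)\,\mathrm{TM}_{d_i}(\zeta')\le\sum_{k>2d_i}\zeta_{(k)}\le\sum_t\max\{\zeta_t,-h\}+2d_ih.$$
For $w_i^A\ne0$, apply this to $\zeta_t=\langle w_i^A,x(t)-\mu\rangle/\|w_i^A\|$ and its contaminated version. Given the earlier phases, the variables $\max\{\zeta_t,-h\}$ are independent and $C$-sub-Gaussian after centering. Their means are at most $\int_h^\infty e^{-s^2/2}ds\le\epsilon$. Thus
$$\hat g(A)-\mu(A)+\mu(A_0)\le\sum_ip_i\|w_i^A\|\,(2\epsilon+4d_ih/n_i)+Z_A,$$
where $Z_A$ is centered and sub-Gaussian with variance proxy
$$C\sum_ip_i^2\|w_i^A\|^2/n_i\le C(N-K)/n.$$
The lower deviation is symmetric. Use $d_i/n_i\le2\epsilon+4N\iota/n$ and a union bound over at most $N^K$ bases. With probability at least $1-1/T$, all errors in all completed phases are at most $\eta_n$.

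On that event $A^\star$ survives, and every survivor of phase $n$ has gap at most $4\eta_n$. Phase $n$ lasts between $n$ and $4n$ rounds. The regret is therefore at most $CNK\iota+32\sum_nn\eta_n$, summed over completed phases. These values of $n$ double and have sum at most $T$. The theorem follows because $\beta\le3K$ and $h\le\sqrt{2\iota}$. □

**Remark 1.** Independent 1-sub-Gaussian arms satisfy the hypothesis of Theorem 2. Taking $S=E$, or taking $I$ to be a basis, in (1) gives $\sqrt D+\Gamma_1\le2\min\{K,\sqrt{N-K}\}$.

### 3.3. List Decoding under Huber Contamination: SIEVE

A Huber adversary cannot choose which clean samples to remove. This lets the learner locate the mean of a basis to accuracy better than $\epsilon$, provided that a list of candidates is allowed.

Fix an integer $1\le\ell\le N$ and put
$$\rho=C_0\epsilon/\sqrt\ell,\qquad\tau=\rho/\sqrt\ell,$$
where $C_0$ is a large universal constant and $C_0\epsilon_0\le1$. Let $\Theta\subset[0,1]^E$ be a grid with $\log|\Theta|\le CN(\ell+\kappa)$ that is within distance $\epsilon2^{-\ell}$ of every point of the cube. Let $\theta^\star\in\Theta$ be nearest to $\mu$.

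To **probe** an independent set $J$, play a basis containing it for $n$ rounds, and form the empirical law $\hat Q$ of $y_J(t)$. A *cell* is a part of a Voronoi partition of $\mathbb R^J$ generated by at most $2^\ell$ projected grid points, with ties broken lexicographically. The probe **refutes** $\theta\in\Theta$ if some cell $O$ has
$$\hat Q(O)<(1-\epsilon)P_{\theta_J}(O)-\epsilon2^{-\ell}.$$

Voronoi cells and Sudakov's inequality are used for list decoding by Chen, Compton, Kane and Li [14], who treat inlier fractions at most $1/2$. The next lemma is a version for inlier fraction $1-\epsilon$.

**Lemma 5 (Probing).** Let $\delta\le1/2$ and $n\ge e^{C(\ell+\kappa)}\log(1/\delta)$. In the Huber model, a probe refutes $\theta^\star$ with probability at most $\delta$. For every outcome of the probe, the projections to $J$ of the unrefuted points

(a) have diameter at most $10\epsilon$;

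(b) contain no $2^\ell$ points at pairwise distances exceeding $\rho$, and so are covered by fewer than $2^\ell$ balls of radius $\rho$.

*Proof.* The value $\hat Q(O)$ is at least the fraction of rounds in which the coin lands tails and $x_J(t)\in O$. These indicators are i.i.d., with mean at least $(1-\epsilon)P_{\theta^\star_J}(O)-\epsilon2^{-\ell-1}$. Hoeffding's inequality and a union bound over at most $2^\ell|\Theta|^{2^\ell}$ cells give the first claim.

Let $u_1,\dots,u_k$ be distinct unrefuted projections, with $k\le2^\ell$. Summing over their Voronoi cells gives $1\ge(1-\epsilon)\int\max_i\phi_{u_i}-\epsilon$. Hence $\int\max_i\phi_{u_i}\le1+3\epsilon$.

For $k=2$ this says $\mathrm{TV}(P_{u_1},P_{u_2})\le3\epsilon$, which gives (a) by Lemma 14(a). In general, put $v_i=u_i-u_1$ and let $g\sim P_0$. Then
$$1+3\epsilon\ge\mathbb E\exp\max_i\big(\langle g,v_i\rangle-\|v_i\|^2/2\big)\ge1+\mathbb E\max_i\langle g,v_i\rangle-50\epsilon^2.$$
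So $\mathbb E\max_i\langle g,v_i\rangle\le8\epsilon$. If (b) failed, Lemma 14(b) would give $c\rho\sqrt\ell\le8\epsilon$, which is false for large $C_0$. □

Combining these lists directly would multiply their sizes. The next two lemmas avoid this.

For $J\subseteq E$ and $s\in(\tau\mathbb Z\cap[0,1])^J$, say that $V\subseteq\Theta$ **shatters** $(J,s)$ if, for every $J'\subseteq J$, some $\theta\in V$ has $\theta_a\ge s_a+\tau$ on $J'$ and $\theta_a\le s_a$ on $J\setminus J'$. Say that $V$ is **narrow** on a set of arms if each of those coordinates varies by at most $2\tau$ over $V$.

We first prove a matroid form of the Sauer–Shelah lemma. It combines the counting of shattered pairs, as in Mendelson and Vershynin [15], with a halving argument in the style of Littlestone [16].

**Lemma 6 (Covering).** Suppose that $V\ne\emptyset$ shatters no pair $(J,s)$ with $J$ independent of size $m$. Put $\nu=3N/\tau$ and $R=\lfloor m\log_2\nu\rfloor$. Then $V$ is a union of at most $\nu^R$ sets, each narrow outside some flat of rank at most $R$.

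*Proof.* For independent $X$, let $f(V,X)$ count the pairs $(J,s)$ shattered by $V$ with $J\cap X=\emptyset$ and $J\cup X\in\mathcal I$. The empty pair is counted exactly when $V\ne\emptyset$. Shattering passes to subsets of $J$, so $f(V,\emptyset)\le\nu^m<2^{R+1}$.

For $a\notin\mathrm{cl}(X)$, define the slices $V_{a,k}=\{\theta\in V:k\tau\le\theta_a<(k+1)\tau\}$. If $k'\ge k+2$, then
$$f(V,X)\ge f(V_{a,k},X+a)+f(V_{a,k'},X+a).\tag{3}$$
Indeed, each pair counted on the right is counted on the left. A pair counted twice also yields a new pair on the left, obtained by adding $a$ with threshold $(k+1)\tau$.

Call $V_{a,k}$ *heavy* if $f(V_{a,k},X+a)>f(V,X)/2$, and *light* otherwise. By (3), the indices of the heavy slices of one arm differ by at most one. So the points that lie in a heavy slice for every $a\notin\mathrm{cl}(X)$ form a set that is narrow outside $\mathrm{cl}(X)$. Every other point lies in one of at most $\nu-1$ light slices.

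We claim that if $f(V,X)<2^{j+1}$, then $V$ is a union of at most $\nu^j$ sets, each narrow outside a flat of rank at most $|X|+j$. For $j=0$, all light slices are empty. For $j\ge1$, apply induction to each light slice with $X+a$. This gives at most $1+(\nu-1)\nu^{j-1}\le\nu^j$ sets. Finally take $X=\emptyset$ and $j=R$. □

For $U\subseteq E$, define the seminorm
$$[v]_U=\max\{\|v_X\|_1:X\in\mathcal I,\ X\subseteq U\}.$$
The next proof conditions on simulated noisy coordinates, an idea from correlation rounding and stochastic localization [17, 18]. Here the coordinates are selected by the matroid greedy rule.

**Lemma 7 (Dichotomy).** Let $\emptyset\ne W\subseteq\Theta$ be narrow on $U$. At least one of the following holds.

(a) Some $W'\subseteq W$ with $|W'|\ge e^{-10\ell}|W|$ has diameter at most $24\rho\sqrt{|U|}$ in $[\cdot]_U$.

(b) For some independent $J\subseteq U$, every union of fewer than $2^\ell$ balls of radius $\rho$ in $\mathbb R^J$ misses the projections of at least $|W|/K$ points of $W$.

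*Proof.* Assume that $U\ne\emptyset$ and that (b) fails. Let $\theta$ be uniform on $W$, and let $Z_a=\theta_a+\tau g_a$ with independent standard normal $g_a$. Successively choose $a_i\in U\setminus\mathrm{cl}\{a_1,\dots,a_{i-1}\}$ to maximize
$$\mathbb E\,\mathrm{Var}(\theta_{a}\mid Z_{a_1},\dots,Z_{a_{i-1}})$$
over $a$, and call the maximum $s_i^2$. This deterministic process ends with a basis $J$ of $U$.

*Step 1: the mutual information is small.* Take balls that witness the failure of (b) for $J$. Let $Y$ be the index of the first ball containing $\theta_J$, with center $u_Y$. If there is none, set $Y=0$ and let $u_0$ be the projection of a fixed point of $W$. Then $\mathbb P(Y=0)\le1/K$ and $\|\theta_J-u_0\|^2\le4\tau^2K$. Comparing the law of $Z_J$ given $\theta$ with the same Gaussian centered at $u_Y$ gives
$$\mathrm{MI}(\theta;Z_J)\le H(Y)+\frac{\mathbb E\|\theta_J-u_Y\|^2}{2\tau^2}\le\ell\log2+\frac\ell2+2\le4\ell.\tag{4}$$

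*Step 2: the posterior variances are small.* Let $\xi$ take values in an interval of length $2\tau$ with midpoint $o$. Threshold $\xi+\tau g$ at $o$. Data processing and Pinsker's inequality give
$$\mathrm{MI}(\xi;\xi+\tau g)\ge2\,\mathrm{Var}\,\Phi\Big(\frac{\xi-o}\tau\Big)\ge\frac{2\Phi'(1)^2\,\mathrm{Var}\,\xi}{\tau^2}\ge\frac{\mathrm{Var}\,\xi}{9\tau^2},$$
where $\Phi$ is the standard normal distribution function. Applying this to each term of the chain rule for (4) yields $\sum_is_i^2\le36\ell\tau^2=36\rho^2$.

Put $\sigma_a^2=\mathbb E\,\mathrm{Var}(\theta_a\mid Z_J)$, and let $X\subseteq U$ be independent. Among the $i$ arms of $X$ with the largest $\sigma_a$, one lies outside $\mathrm{cl}\{a_1,\dots,a_{i-1}\}$. Further conditioning cannot increase expected variance, so the $i$-th largest $\sigma_a$ on $X$ is at most $s_i$. Thus $\sum_{a\in X}\sigma_a^2\le36\rho^2$.

*Step 3: a large cluster exists.* Let $\hat\theta=\mathbb E[\theta\mid Z_J]$, and let the random set $X$ attain $[\theta-\hat\theta]_U$. Two applications of Cauchy–Schwarz give
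$$\mathbb E[\theta-\hat\theta]_U\le\sum_{a\in U}\sigma_a\sqrt{\mathbb P(a\in X)}\le\Big(|U|\;\mathbb E\sum_{a\in X}\sigma_a^2\Big)^{1/2}\le6\rho\sqrt{|U|}.$$
So the event $[\theta-\hat\theta]_U\le12\rho\sqrt{|U|}$ has probability at least $1/2$. Let $p$ be its probability under the product of the laws of $\theta$ and $Z_J$. Data processing and (4) give $\frac12\log(1/p)-\log2\le4\ell$, so $p\ge e^{-10\ell}$. Some value of $\hat\theta$ is therefore within $12\rho\sqrt{|U|}$ of at least an $e^{-10\ell}$ fraction of $W$. This proves (a). □

> **Algorithm 3: SIEVE$(\ell)$**
>
> Let $(S,U,I)$ attain $\Gamma_\ell$, and start with an empty list $\mathcal L$.
>
> 1. Probe $I$ and all independent sets of size at most $8\ell$. Let $V$ be the set of unrefuted grid points.
> 2. Apply Lemma 6 to $V$ with $m=8\ell$. For each resulting set $W$, with flat $F$, apply Lemma 7 on $U\setminus F$ repeatedly until $W$ is empty:
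>    - If (a) holds, add the greedy basis of one point of $W'$ to $\mathcal L$, and delete $W'$ from $W$.
>    - Otherwise, probe the set $J$ from (b), and delete the refuted points from $W$.
> 3. Probe every basis in $\mathcal L$. Choose $\theta\in\Theta$ refuted by none of these probes. Play the $\theta$-heaviest basis of $\mathcal L$ in all remaining rounds.

**Theorem 3 (Regret Upper Bound under Huber Contamination).** For $1\le\ell\le N$ and a suitable probe length $n$, SIEVE$(\ell)$ satisfies
$$\mathcal R_T\le C\epsilon\big(\sqrt D+\ell\kappa+\Gamma_\ell/\sqrt\ell\big)T+\exp(C_2\ell\kappa^2),$$
where $C_2\ge1$ is universal.

*Proof of Theorem 3.* We first check the hypothesis of Lemma 6. Suppose that $V$ shatters $(J,s)$ with $J$ independent of size $8\ell$. By Hoeffding's inequality, a Hamming ball of radius $2\ell$ contains at most an $e^{-\ell}$ fraction of the subsets of $J$. Greedy packing gives at least $e^\ell$ subsets at pairwise Hamming distance above $2\ell$. The corresponding points of $V$ have projections at distances at least $\tau\sqrt{2\ell}>\rho$. Since $J$ was probed, this contradicts Lemma 5(b).

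Thus $R\le C\ell\kappa$, and step 2 starts with at most $\exp(C\ell\kappa^2)$ sets. By Lemmas 5(b) and 7, each iteration deletes at least a $\min\{e^{-10\ell},1/K\}$ fraction of the current $W$. The total number of probes is therefore at most a deterministic $M=\exp(C\ell\kappa^2)$.

Choose $n$ from Lemma 5 with $\delta=\epsilon/(NM)$. All probes together cost at most $\exp(C_2\ell\kappa^2)$. Except with probability $\epsilon/N$, which costs at most $\epsilon T$, the point $\theta^\star$ is never refuted.

On this event, $\theta^\star$ belongs to some deleted cluster $W'\subseteq W$. Let $\theta'$ be the point chosen from that cluster, $A'\in\mathcal L$ its greedy basis, and $v=\theta^\star-\theta'$. For independent $X$ with $|X|\le D$, consider the parts of $X$ in $I$, $F$, $S\setminus F$ and $U\setminus F$. Lemma 5(a) for $I$ and for singletons, narrowness, and Lemma 7(a) give, respectively, the four terms in
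$$\|v_X\|_1\le10\epsilon\sqrt D+10\epsilon R+2\tau r(S)+24\rho\sqrt{|U|}.$$
The last two terms sum to at most $24\rho\Gamma_\ell$. Taking $X=A^\star\setminus A'$ and $X=A'\setminus A^\star$, we obtain
$$\theta^\star(A^\star)-\theta^\star(A')\le C\epsilon\big(\sqrt D+\ell\kappa+\Gamma_\ell/\sqrt\ell\big).$$

In step 3, $\|(\theta-\theta^\star)_A\|\le10\epsilon$ for every $A\in\mathcal L$. So the chosen basis has $\theta^\star$-weight at least $\theta^\star(A')-20\epsilon\sqrt D$. Replacing $\theta^\star$ by $\mu$ changes its gap by at most $\epsilon\sqrt{2D}$. □

**Remark 2.** ELIM and SIEVE establish statistical guarantees. We do not claim that they are computationally efficient.

## 4. Lower Bounds

We hide a valuable independent set that overlaps little with any fixed basis. This follows the needle-in-a-haystack idea of [12, 13]. Matroid union supplies a suitable prior for every matroid.

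**Lemma 8 (Hard Prior).** Let $L\ge2$ and $0<\rho\le1$, and suppose that $\Gamma_L\ge9\sqrt D$. There are a number $\lambda\ge\rho\Gamma_L/24$ and a random $\mu\in[0,1]^E$, whose support always belongs to $\mathcal I$, such that for every $A\in\mathcal B$,
$$\mathbb E\mu(E)=\lambda,\qquad\mathbb E\mu(E)^2\le2\lambda^2,\qquad\mathbb E\mu(A)\le\lambda/9,\tag{5}$$
$$\mathbb E\exp\big(4L\|\mu_A\|^2/\rho^2\big)\le e^L.\tag{6}$$

*Proof.* Take $E^\circ$ from Lemma 1, and put
$$\Gamma^\circ=\min_{S\subseteq E^\circ}\Big\{r(S)/\sqrt L+\sqrt{|E^\circ\setminus S|}\Big\},\qquad\gamma=\lfloor\Gamma^\circ/2\rfloor,\qquad q=\lceil\gamma/\sqrt L\rceil.$$
Lemma 1 gives $\Gamma^\circ\ge\Gamma_L-\sqrt D\ge\frac89\Gamma_L\ge8$. Hence $\gamma\ge\Gamma_L/3\ge3\sqrt D$. Also $2\gamma\le D/\sqrt L\le\gamma^2/\sqrt L$, so $q\le2\gamma/\sqrt L$.

Every $S\subseteq E^\circ$ has $r(S)\ge\gamma\sqrt L$ or $|E^\circ\setminus S|\ge\gamma^2$. In both cases $q\,r(S)+|E^\circ\setminus S|\ge\gamma^2$. By Lemma 10, some $X\subseteq E^\circ$ of size $\gamma^2$ is a disjoint union of $q$ independent sets.

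Let $z$ be the average of $\mathbf 1_X/q$ and the vector on $X$ given by Lemma 2 for $\mathcal A=\mathcal B$. Then $z$ lies in the independence polytope, and
$$z_a\ge\frac{\sqrt L}{4\gamma}\quad(a\in X),\qquad\sum_{a\in A\cap X}\frac1{z_a}\le2\gamma^2\quad(A\in\mathcal B).$$
Round $z$ to a random independent set $H\subseteq X$ by Lemma 11. With $\alpha=\rho/(8\gamma)$, set $\mu_a=\alpha/z_a$ on $H$ and $\mu_a=0$ elsewhere.

Then $\lambda=\alpha\gamma^2=\rho\gamma/8$ and $\mu_a\le\rho/(2\sqrt L)\le\min\{1,\lambda\}$. Negative correlation gives $\mathbb E\mu(E)^2\le2\lambda^2$. Moreover, $\mathbb E\mu(A)=\alpha|A\cap X|\le\alpha D\le\lambda/9$.

Finally, each variable $4L\mu_a^2/\rho^2$ lies in $[0,1]$, and $\mathbb E\|\mu_A\|^2\le2\alpha^2\gamma^2=\rho^2/32$. Write the exponential in (6) as a product over arms and expand it in the indicators of $H$. Lemma 11 bounds its expectation by $\exp((e-1)L/8)\le e^L$. □

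The next calculation is the one behind the Gaussian mechanism in differential privacy [20].

**Lemma 9 (Huber Masking).** If $L\ge1$ and $\|u\|\le\epsilon/(4\sqrt L)$, then some law $Q$ satisfies $\mathrm{TV}((1-\epsilon)P_u+\epsilon Q,P_0)\le e^{-2L}$.

*Proof.* Let $f_+$ and $f_-$ be the positive and negative parts of $\phi_0-(1-\epsilon)\phi_u$. With $\delta=\int f_-$, we have $\int f_+=\epsilon+\delta$. Give $Q$ the density $f_+/(\epsilon+\delta)$. The mixture density minus $\phi_0$ equals $f_--\delta f_+/(\epsilon+\delta)$, so the distance is $\delta$.

Under $P_u$, the variable $\log(\phi_u/\phi_0)$ is normal with mean $\|u\|^2/2\le\epsilon/2$ and variance $\|u\|^2$. Therefore $\delta\le P_u(\log(\phi_u/\phi_0)>\epsilon)\le e^{-2L}$. □

**Theorem 4 (Lower Bounds).** For every matroid and every $T\ge100$,
$$\begin{aligned}
\mathcal R_T^{\rm Hub}&\ge c\,\epsilon T\big(\sqrt D+\Gamma_{\log T}/\sqrt{\log T}\big),\\
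\mathcal R_T^{\rm Rep}&\ge c\,\epsilon T\big(\sqrt D+\Gamma_{\log T}\big),\\
\mathcal R_T^{\rm Bud}&\ge c\,\epsilon T\big(\sqrt D+\Gamma_{\log(N\log T)}\big).
\end{aligned}$$

*Proof of Theorem 4.* **The term $\sqrt D$.** Choose bases with $|A\setminus A'|=D$, and let
$$\mu^\pm=\tfrac12\mathbf 1_E\pm\Delta(\mathbf 1_A-\mathbf 1_{A'}),\qquad\Delta=\epsilon/\sqrt{8D}.$$
Then $\|\mu^+-\mu^-\|=\epsilon$. By Lemma 14(a) and (c), Huber adversaries of rate $\epsilon/2$ make the two report laws identical on every basis. The two gaps of any basis are nonnegative and sum to $2\Delta D$. So the average of the two regrets is $\Delta DT$.

In the budget model, stop each adversary before it would exceed the budget. By Lemma 12 this happens with probability at most $0.01$, so the average regret is still at least $0.98\Delta DT$.

**The remaining terms.** In each model we choose $L$ and $\rho$ below. We may assume $\Gamma_L\ge9\sqrt D$, since otherwise the first part suffices. Draw $\mu$ from Lemma 8. By (6), every fixed basis satisfies $\mathbb P(\|\mu_A\|>\rho)\le e^{-3L}$.

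In the *reference run*, the learner receives independent standard Gaussian reports, so its actions are independent of $\mu$. Suppose that the actual run can be coupled to agree with it with probability at least $7/8$. The optimal weight is $\mu(E)$, and every gap lies in $[0,\mu(E)]$. By (5) and Cauchy–Schwarz, the regret averaged over the prior is at least
$$T\Big(\lambda-\frac\lambda9-\sqrt{\frac{2\lambda^2}8}\Big)\ge\frac{T\lambda}3\ge\frac{\rho\,\Gamma_LT}{72}.$$
It remains to construct the couplings.

*Huber.* Take $L=\log T$ and $\rho=\epsilon/(4\sqrt L)$. The adversary applies Lemma 9 whenever $\|\mu_{A(t)}\|\le\rho$. A union bound along the reference run bounds the probability of disagreement by $T(e^{-3L}+e^{-2L})\le1/8$.

*Replacement.* Take $L=\log T$ and $\rho=\epsilon$. Whenever $\|\mu_{A(t)}\|\le\rho$, the adversary uses a maximal coupling to produce a report with law $P_0$. The round is bad with probability at most $\rho/2$. The runs disagree with probability at most $Te^{-3L}\le1/8$.

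*Budget.* Take $L=\log(N\log T)$ and $\rho=\epsilon/2$. First let the adversary use the maximal coupling in every round, so that the learner sees exactly the reference run. Round $t$ is bad with conditional probability at most $\|\mu_{A(t)}\|/2$.

Let $\mathcal T_{a,n}$ be the first $n$ rounds in which $a$ is played, or all of them if there are fewer. By Lemma 12, with probability at least $0.99$, the number of bad rounds in $\mathcal T_{a,n}$ is at most
$$\sum_{t\in\mathcal T_{a,n}}\|\mu_{A(t)}\|+b\qquad\text{for all }a,n.\tag{7}$$
Condition on the actions, which are independent of $\mu$. By Jensen's inequality, (6) also holds with $\|\mu_A\|^2$ replaced by
$$Y_{a,n}=\frac1n\sum_{t\in\mathcal T_{a,n}}\|\mu_{A(t)}\|^2.$$
Thus $\mathbb P(Y_{a,n}>\rho^2)\le e^{-3L}$. There are at most $2N\log T$ pairs $(a,n)$ with $n<2T$ a power of two. All of them satisfy $Y_{a,n}\le\rho^2$, except with probability $2e^{-2L}\le1/40$.

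On that event, round any $n\le T$ up to a power of two and apply Cauchy–Schwarz. This bounds (7) by $2n\rho+b=\epsilon n+b$. The actual adversary follows the same strategy but stops before it would exceed the budget. It agrees with the reference run with probability at least $7/8$. □

**Remark 3.** A restriction on correlation is necessary. Suppose that the noise is $g_t(\mathbf 1_A-\mathbf 1_{A'})$ for scalar standard normal $g_t$. Each arm is 1-sub-Gaussian, but the first part of the proof now works with $\Delta=\epsilon/2$. It gives regret $\Omega(D\epsilon T)$ at every horizon.

**Theorem 5 (Minimax Regret).** For every matroid and every $T\ge(N/\epsilon)^{2C_1}$,
$$\begin{aligned}
\mathcal R_T^{\rm Hub}&\approx\epsilon T\big(\sqrt D+\Gamma_{\log T}/\sqrt{\log T}\big),\\
\mathcal R_T^{\rm Rep}&\approx\epsilon T\big(\sqrt D+\Gamma_{\log T}\big),\\
\mathcal R_T^{\rm Bud}&\approx\epsilon T\big(\sqrt D+\Gamma_{\log\log T}\big),
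\end{aligned}$$
where $\approx$ means equality within a factor $C\kappa^{5/2}$.

*Proof of Theorem 5.* We match Theorem 4. Each choice below makes the additive term of the upper bound at most $\sqrt T\le\epsilon T$. Note that $\bar\epsilon\sqrt{\log N}\le\epsilon\kappa$.

For replacement, use Theorem 1 with $m=\lfloor\log T/(2C_1\kappa)\rfloor$. By (2), the bounds differ by a factor at most $C\kappa^{3/2}$.

For the budget model, use $m=\max\{1,\lfloor\log\log T/(2C_1\kappa)\rfloor\}$. Then $m\le\log\log T\le\log(N\log T)\le C\kappa m$, and (2) gives the same factor.

For the Huber model with $\log T<2C_2\kappa^2$, the replacement bound suffices, at the cost of a further factor $C\kappa$. Otherwise, use Theorem 3 with
$$\ell=\min\big\{\lfloor\log T/(2C_2\kappa^2)\rfloor,\ \lceil\sqrt D\rceil\big\}.$$
Then $\ell\kappa\le2\kappa\sqrt D$. If $\ell=\lceil\sqrt D\rceil$, Lemma 1 gives $\Gamma_\ell/\sqrt\ell\le2\sqrt D$. If not, (2) gives $\Gamma_\ell/\sqrt\ell\le C\kappa^2\,\Gamma_{\log T}/\sqrt{\log T}$. □

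## 5. Examples and Discussions

**Balanced partition matroids.** The hard instance of [1] has $K$ blocks of size $N/K\ge2$, so $D=K$. If $S$ meets $j$ blocks, the best value in (1) is $j/\sqrt L+\sqrt{(K-j)(N/K-1)}$. This is concave in $j$, so
$$\Gamma_L=\min\{K/\sqrt L,\ \sqrt{N-K}\}.$$
In the Huber and replacement models, combine Theorems 2 and 4 with the uncontaminated lower bound of [1, Theorem 7]. For all $T\ge NK$, the minimax regret is
$$\sqrt{NKT}+\epsilon T\min\{K,\sqrt N\}$$
up to powers of $\log(NT/\epsilon)$. At polynomial horizons, the factor $K$ therefore persists when $N$ is about $K^2$ or larger, and improves to $\sqrt N$ below that.

**Time needed to reach $\sqrt K$.** Take $N=K^2$, and let $\tilde O$ and $\tilde\Theta$ hide powers of $\kappa$. The regret per round reaches $\tilde O(\epsilon\sqrt K)$ at horizon

- $\exp(\tilde\Theta(\sqrt K))$ in the Huber model;
- $\exp(\tilde\Theta(K))$ in the replacement model;
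- $\exp(\exp(\tilde\Theta(K)))$ in the budget model.

**Unbalanced matroids.** The rate is not a function of $N$ and $K$ alone. A partition matroid with $K^{3/4}$ blocks of size $K^2$, and all other blocks of size two, has $\Gamma_1=\Theta(K^{3/4})$. A balanced one with the same $N$ and $K$ has $\Gamma_1=K$.

## 6. Conclusion

When arms are independent and contamination is confined to few rounds, its price is governed by the matroid quantity $\Gamma_L$. Huber, replacement and budget contamination have the same price up to logarithms at polynomial horizons, and again in the limit. In between, their prices can differ by powers of the rank.

Three questions remain. The factor $\kappa^{5/2}$ in Theorem 5 may be reducible. We do not know whether the full bound of Theorem 2 is attainable in polynomial time. Finally, SIEVE relies on the known Gaussian shape of the noise, and the Huber rate for unknown sub-Gaussian noise is not determined here.

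## Appendix A. Useful Facts for Matroids

**Lemma 10 (Matroid Union [21]).** The largest subset of $X\subseteq E$ that is a union of $q$ independent sets has size $\min_{S\subseteq X}\{q\,r(S)+|X\setminus S|\}$.

**Lemma 11 (Negatively Correlated Rounding [22]).** For every $z$ in the independence polytope of a matroid, there is a random independent set $H$ with $\mathbb P(a\in H)=z_a$ for all $a$, and $\mathbb P(J\subseteq H)\le\prod_{a\in J}z_a$ for all $J\subseteq E$.

## Appendix B. Probability and Statistics Tools

**Lemma 12.** Let $\xi_t\in\{0,1\}$ be adapted, with conditional means $\pi_t$. With probability at least $1-e^{-u}$, we have $\sum_{s\le t}\xi_s\le2\sum_{s\le t}\pi_s+u$ for all $t$.

*Proof.* Apply Ville's inequality to the supermartingale $\exp\sum_{s\le t}(\xi_s-2\pi_s)$. □

**Lemma 13 (Robust Mean Estimation [8]; in this form [9, Theorem 1]).** Suppose that at most $3\epsilon n$ of $n$ i.i.d. samples from $P_u$ on $\mathbb R^d$ are replaced by an adversary who sees all of them. If $\epsilon\le\epsilon_0$, $\delta<1/2$ and $n\ge C(d+\log(1/\delta))/\epsilon^2$, then a polynomial-time algorithm returns $\hat u$ with $\|\hat u-u\|\le C\bar\epsilon$ with probability at least $1-\delta$.

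**Lemma 14.**

(a) $\mathrm{TV}(P_u,P_v)=2\Phi(\|u-v\|/2)-1\le\|u-v\|/2$.

(b) (Sudakov's inequality [24].) If $v_1,\dots,v_k$ have pairwise distances at least $\rho$ and $g\sim P_0$, then $\mathbb E\max_i\langle g,v_i\rangle\ge c\rho\sqrt{\log k}$.

(c) ([23, proof of Theorem 5.1].) If $0\le\eta<1$ and $\mathrm{TV}(P,P')\le\eta/(1-\eta)$, then there are laws $Q,Q'$ with $(1-\eta)P+\eta Q=(1-\eta)P'+\eta Q'$.

## References

[1] Y. Tao, X. Cheng, F. Dressler, Z. Cai, D. Yu, Robust matroid bandit optimization: Near-optimal rates under adversarial contamination. Preliminary version in: COCOON, 2024.

[2] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, B. Eriksson, Matroid bandits: Fast combinatorial optimization with learning, in: UAI, 2014.

[3] M. S. Talebi, A. Proutiere, An optimal algorithm for stochastic matroid bandit optimization, in: AAMAS, 2016.

[4] S. Kapoor, K. K. Patel, P. Kar, Corruption-tolerant bandit learning, Machine Learning 108 (2019).

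[5] L. Niss, A. Tewari, What you see may not be what you get: UCB bandit algorithms robust to ε-contamination, in: UAI, 2020.

[6] H. Xu, J. Li, Simple combinatorial algorithms for combinatorial bandits: Corruptions and approximations, in: UAI, 2021.

[7] F. Chen, A. Rakhlin, Decision making in changing environments: Robustness, query-based learning, and differential privacy, arXiv:2501.14928 (2025).

[8] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart, Robust estimators in high dimensions without the computational intractability, SIAM Journal on Computing 48 (2019).

[9] L. Hu, O. Reingold, Robust mean estimation on highly incomplete data with arbitrary outliers, arXiv:2008.08071 (2020).

[10] Z. Liu, J. Park, T. Rekatsinas, C. Tzamos, On robust mean estimation under coordinate-level corruption, arXiv:2002.04137 (2020).

[11] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan, The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination, in: FOCS, 2023.

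[12] S. Du, S. Kakade, R. Wang, L. Yang, Is a good representation sufficient for sample efficient reinforcement learning?, in: ICLR, 2020.

[13] T. Lattimore, C. Szepesvári, G. Weisz, Learning with good feature representations in bandits and in RL with a generative model, in: ICML, 2020.

[14] Z. Chen, S. Compton, D. Kane, J. Li, High-accuracy list-decodable mean estimation, arXiv:2511.17822 (2025).

[15] S. Mendelson, R. Vershynin, Entropy and the combinatorial dimension, Inventiones Mathematicae 152 (2003).

[16] N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, Machine Learning 2 (1988).

[17] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: SODA, 2012.

[18] A. El Alaoui, A. Montanari, An information-theoretic view of stochastic localization, IEEE Transactions on Information Theory 68 (2022).

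[19] J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, Canadian Journal of Mathematics 12 (1960).

[20] C. Dwork, A. Roth, The algorithmic foundations of differential privacy, Foundations and Trends in Theoretical Computer Science 9 (2014).

[21] J. G. Oxley, Matroid Theory, Oxford University Press, 2006.

[22] C. Chekuri, J. Vondrák, R. Zenklusen, Dependent randomized rounding via exchange properties of combinatorial structures, in: FOCS, 2010.

[23] M. Chen, C. Gao, Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, The Annals of Statistics 46 (2018).

[24] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
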